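# CENTRAL SIMILARITY PROXIMITY MAPS IN CONVEX CELLS: POLYTOPES AND AFFINE SURFACE AREA

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We ask what the domination number $\gamma_n$ of the central similarity proximity digraph reveals about the shape of its cell. Let the cell be any convex body in $\mathbb R^d$, $d\ge2$, and let the $n$ data points be iid with a positive continuous density on it. We show that $\gamma_n$ is bounded in probability if and only if the cell is a polytope. We also show that $\gamma_n/n^{(d-1)^2/(d^2+1)}$ converges in mean to a constant multiple of a weighted $L_p$ affine surface area, with $p=d^2/(d^2-d+1)$. For uniform data, with the centroid as center, the limit is largest exactly for ellipsoids.

## 1 Introduction

A *proximity map* assigns a region $N(x)$ to each point $x$ of a space. Given data $\mathcal X_n=\{X_1,\dots,X_n\}$, the *proximity digraph* has an arc from $X_i$ to $X_j$ whenever $X_j\in N(X_i)$, and we then say that $X_i$ *dominates* $X_j$. The *domination number* $\gamma_n$ is the least number of data points that together dominate all the data. It counts the prototypes needed to represent the sample.

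Priebe et al. [10] found the distribution of $\gamma_n$ for uniform data in an interval. Ceyhan and Priebe [8] isolated five properties of the regions used there:

**P1** The region of $x$ contains $x$.

**P2** Its center is $x$.

**P3** It is the same kind of set as the cell that supports the data.

**P4** It is similar to that cell.

**P5** For almost every $x$ it is strictly contained in the cell.

Their *central similarity proximity map* achieves all five in a Delaunay simplex. They state that, for uniform data, the distributions of $\gamma_n$ and of the relative area of a region are the same in every triangle, and that $P(3\le\gamma_n\le6)\to1$. Later work [6, 7] adds an expansion parameter and other centers, still in simplices, and [7] lists the distribution of $\gamma_n$ as an open problem.

Nothing in **P1**–**P5** requires a simplex, and other cells arise naturally. Cocircular sites produce polygonal Delaunay cells, and sites that fill a sphere produce a ball. We therefore ask how far geometry invariance extends. *In which convex cells do boundedly many prototypes suffice, and how many are needed in the others?* We have not found this question in the literature. Section 2 states our results, and Sections 3–6 prove them.

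The closest precedents concern the convex hull of a random sample. Its expected number of vertices is governed by the number of flags when the cell is a polytope (Bárány and Buchta [2]). In general it is governed by the classical affine surface area, at the scale $n^{(d-1)/(d+1)}$ (Schütt [12]; Böröczky et al. [5] for general densities). Our problem couples points near the boundary with points near the *center*, which changes both the exponent and the invariant. We borrow parabolic rescaling from the theory of random hulls [11], subadditivity from Beardwood et al. [3], and the device of completing a dominating set by its undominated vertices from the probabilistic method [1].

## 2 Central Similarity Proximity Maps in Convex Cells

Let $K\subset\mathbb R^d$, $d\ge2$, be a compact convex set with the origin in its interior. The origin is the *center* of $K$. Write $\|x\|=\min\{r\ge0:x\in rK\}$ for the gauge of $K$, which need not be symmetric. We use $|\cdot|$ for Euclidean length and for cardinality, and $V$ for volume in the relevant dimension.

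For $x\in K$, the *central similarity proximity region* is
$$N(x):=x+(1-\|x\|)K.$$
This is the largest set $x+rK$, $r\ge0$, contained in $K$, and it satisfies **P1**–**P5**. When $K$ is a simplex with its centroid at the origin, it is the region of [8]. As in [8], the $\Gamma_1$*-region* of a set $Z$ is $\Gamma_1(Z):=\{x\in K:Z\subseteq N(x)\}$.

Throughout, the $X_i$ are iid with a density $g$ that is continuous and strictly positive on $K$ and zero elsewhere. We first observe that the simplest statistics of the map do not depend on the cell.

**Proposition 2.1.** *For uniform data, the distribution of $V(N(X_1))/V(K)$ depends only on $d$, and*
$$E\,V(\Gamma_1(\mathcal X_n))/V(K)=\binom{dn+d}{d}^{-1}.$$

*Proof.* We have $V(N(x))/V(K)=(1-\|x\|)^d$ and $P(\|X_1\|\le r)=r^d$. By Fubini's theorem, the expectation equals $\int_0^1(1-r)^{dn}\,d\,r^{d-1}\,dr$. ∎

The domination number behaves quite differently. A *flag* of a polytope is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_j=j$. Let $\pi_d$ be the number of partitions of $d^2-1$ into at most $d-1$ parts.

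**Theorem 2.2.** *(i) If $K$ is a polytope with $k$ facets and $\Phi$ flags, then $P(k\le\gamma_n\le\pi_d\Phi)\to1$.*

*(ii) If $K$ is not a polytope, then $\gamma_n\to\infty$ in probability.*

For a $k$-gon the bounds are $k$ and $2k$, so Proposition 3.9 of [8] is the case $k=3$. For a simplex, the lower bound $d+1$ is the one conjectured in [8]. We do not address the upper bound $d(d+1)$ conjectured there.

At almost every $u\in\partial K$ there are an outer unit normal $\nu(u)$ and a generalized Gauss curvature $\kappa(u)$. With $du$ denoting surface measure, put
$$\kappa_0(u)=\frac{\kappa(u)}{\langle u,\nu(u)\rangle^{d+1}},\qquad d\sigma(u)=\langle u,\nu(u)\rangle\,du,$$
$$\alpha=\frac{(d-1)^2}{d^2+1},\qquad\beta=\frac{d-1}{d^2+1},\qquad q=\frac{d}{d^2+1}.$$
Our main result needs no smoothness assumption on $K$.

**Theorem 2.3.** *There is a constant $c_d\in(0,\infty)$, depending only on $d$, such that for all $K$ and $g$ as above,*
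$$\frac{\gamma_n}{n^\alpha}\to c_d\,\Lambda\quad\text{in }L^1,\qquad\text{where}\quad\Lambda:=\int_{\partial K}\left(\frac{g(u)^d}{g(0)}\right)^{\beta}\kappa_0(u)^q\,d\sigma(u)<\infty.$$

Thus $\gamma_n$ has order $n^{1/5}$ in a disc and $n^{2/5}$ in a three-dimensional ball. The constant $c_d$ is defined in Section 5; we do not evaluate it. If $K$ is not a polytope and $\kappa=0$ almost everywhere, the two theorems show that $\gamma_n$ diverges and is $o(n^\alpha)$, both in probability.

**Corollary 2.4.** *Suppose that the data are uniform and that the center is the centroid of $K$. Let $B^d$ be the unit ball. Then*
$$\lim_{n\to\infty}n^{-\alpha}E\gamma_n\le c_d\,d\,V(B^d)^{1-\alpha},$$
*with equality if and only if $K$ is an ellipsoid.*

*Proof.* Let $p=d^2/(d^2-d+1)$, so that $p/(d+p)=q$ and $(d-p)/(d+p)=\alpha$. Then $\Lambda=V(K)^{-\alpha}\,\mathrm{as}_p(K)$, where $\mathrm{as}_p(K)=\int\kappa_0^{p/(d+p)}d\sigma$ is the $L_p$ affine surface area. The $L_p$ affine isoperimetric inequality (Lutwak [9]; see [14, Theorem 4.2]) states that, when the centroid is at the origin,
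$$\frac{\mathrm{as}_p(K)}{\mathrm{as}_p(B^d)}\le\left(\frac{V(K)}{V(B^d)}\right)^{(d-p)/(d+p)},$$
with equality exactly for ellipsoids. Finally, $\mathrm{as}_p(B^d)=d\,V(B^d)$. ∎

Below, $c$ and $C$ are positive constants that may depend on $K$ and $g$. "With high probability" means with probability tending to 1.

## 3 $\Gamma_1$-Regions

The *depth* of $z\in K$ is $h(z):=1-\|z\|$. By the definition of $N$,
$$x\in\Gamma_1(z)\iff\Delta(x,z):=\|x\|+\|z-x\|-\|z\|\le h(z).\tag{1}$$
The gauge is the support function of the polar body $K^\circ$, so we also have
$$x\in\Gamma_1(z)\iff\|x\|-\langle v,x\rangle\le1-\langle v,z\rangle\quad\text{for all }v\in K^\circ.\tag{2}$$
The subgradients of the gauge at $z$ are the $v\in K^\circ$ with $\langle v,z\rangle=\|z\|$. For these,
$$0\le\|x\|-\langle v,x\rangle\le\Delta(x,z).\tag{3}$$

**Lemma 3.1.** *Let $v_1,v_2,v_3\in K^\circ$ span a triangle of area $a>0$. The set of $x\in K$ with $\|x\|-\langle v_i,x\rangle\le h$ for $i=1,2,3$ has volume at most $Ch^2/a$.*

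*Proof.* The set lies in both slabs $|\langle v_1-v_2,x\rangle|\le h$ and $|\langle v_1-v_3,x\rangle|\le h$. ∎

For finer estimates, put $m=d-1$ and record directions on $\Sigma:=\partial[-1,1]^d$. We work over one facet of $\Sigma$ at a time. After permuting and reflecting coordinates, points over this facet have the form $x=s(w,1)$ and $z=t(y,1)$, with $w,y\in[-1,1]^m$ and $s,t>0$. The function $f(y):=\|(y,1)\|$ is convex, Lipschitz and bounded away from zero on $\mathbb R^m$. With $h=h(z)$, the volume elements are
$$dx=s^m\,dw\,ds,\qquad dz=(1-h)^mf(y)^{-d}\,dy\,dh.\tag{4}$$
Let $D(y,e):=f(y+e)+f(y-e)-2f(y)\ge0$.

**Lemma 3.2.** *Let $x=s(w,1)$ and $z=t(y,1)$ be points of $K$.*

*(a) For $\xi\in\partial f(y)$, we have $\Delta(x,z)\ge s[f(w)-f(y)-\langle\xi,w-y\rangle]$.*

*(b) Suppose $s<t$, and put $y'=y+\frac{s}{t-s}(y-w)$. For $\xi'\in\partial f(y')$, we have $\Delta(x,z)\le s[f(w)-f(y)-\langle\xi',w-y\rangle]$.*

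*(c) There is $s_0>0$, with $[-s_0,s_0]^d\subset K$, such that $s\le s_0$ and $z\notin N(x)$ imply $h(z)<sD(y,w-y)$.*

*(d) For every $e\in\mathbb R^m$, we have $\int_{[-1,1]^m}D(y,e)\,dy\le C|e|^2$.*

*Proof.* For (a), apply (3) to the subgradient $v=(\xi,f(y)-\langle\xi,y\rangle)$.

For (b), note that $z-x=(t-s)(y',1)$. Hence
$$\Delta(x,z)=s[f(w)-f(y)]+(t-s)[f(y')-f(y)],\tag{5}$$
and $f(y')-f(y)\le\langle\xi',y'-y\rangle$.

For (c), take $s_0$ so small that $\|x\|+\|-x\|\le1/2$ on $[-s_0,s_0]^d$, and that $t\ge2s_0$ whenever $\|z\|>1/2$. If $z\notin N(x)$, then $\|z\|>1/2$, so $s\le t-s$. Convexity gives $f(y')-f(y)\le\frac{s}{t-s}[f(2y-w)-f(y)]$. Now use (5) and (1).

For (d), restrict $f$ to a line parallel to $e$, parametrized by length, and put $l=|e|$. The integral of the second difference over a segment $[r_1,r_2]$ equals
$$\int_{r_2}^{r_2+l}[f(r)-f(r-l)]\,dr-\int_{r_1}^{r_1+l}[f(r)-f(r-l)]\,dr.$$
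This is at most $Cl^2$ because $f$ is Lipschitz. Integrate over the lines. ∎

Write $A[e]=\langle Ae,e\rangle$. By Alexandrov's theorem (see [4] or [13, Theorem 14.25]), for almost every $y_0$ there is a positive semidefinite matrix $A=A(y_0)$ such that, as $y\to y_0$,
$$\begin{aligned}f(y)&=f(y_0)+\langle\nabla f(y_0),y-y_0\rangle+\tfrac12A[y-y_0]+o(|y-y_0|^2),\\ \xi&=\nabla f(y_0)+A(y-y_0)+o(|y-y_0|)\quad\text{uniformly in }\xi\in\partial f(y).\end{aligned}\tag{6}$$
Call such a point *regular* if it is interior to its facet of $\Sigma$. Let $\Sigma_+$ be the set of regular points at which $A$ is positive definite.

At $u=(y,1)/f(y)$ with $y$ regular,
$$d\sigma=f^{-d}\,dy,\qquad\kappa_0=f^{d+1}\det A.\tag{7}$$
Both sides of the first identity are $d$ times cone volume. For the second, let $v$ and $\mathsf H$ be the gradient and Hessian of the gauge at $u$. The curvature formula for level sets reads $\kappa=\langle v,\operatorname{adj}(\mathsf H)v\rangle/|v|^{d+1}$. Since $\mathsf Hu=0$, $\langle u,v\rangle=1$ and $\langle u,\nu\rangle=1/|v|$, we get $\operatorname{adj}(\mathsf H)=\kappa_0uu^{\mathsf T}$. The last diagonal entry gives $\det(fA)=\kappa_0f^{-2}$.

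## 4 Cells with Bounded Domination Number

We now prove Theorem 2.2. When $K$ is a polytope, write the hyperplane of a facet $G$ as $\{\ell_G=0\}$, where $\ell_G=1-\langle v_G,\cdot\rangle$. The $v_G$ are the vertices of $K^\circ$. For $u\in\partial K$ and $0\le r\le1$, condition (2) becomes
$$z\in N(ru)\iff r\,\ell_G(u)\le\ell_G(z)\quad\text{for every facet }G.\tag{8}$$

*Proof of the upper bound in (i).* Choose a point $o_F$ in the relative interior of each face $F$, with $o_K=0$. For each flag put $F_d=K$. The $\Phi$ simplices $\operatorname{conv}(o_{F_0},\dots,o_{F_d})$ cover $K$, so it suffices to dominate the data in one of them by $\pi_d$ data points.

For $z=\sum_i\lambda_io_{F_i}$ in this simplex, set $t_j(z)=\lambda_j+\dots+\lambda_d$. Then $t_1,\dots,t_d$ are affine coordinates, ranging over $1=t_0\ge t_1\ge\dots\ge t_d\ge0$. Given a facet $G$, let $j$ be the least index with $F_j\not\subset G$. The value $\ell_G(o_{F_i})$ is zero for $i<j$ and positive for $i\ge j$. Hence $ct_j\le\ell_G\le Ct_j$ on the simplex. By (8), there is $r_0\in(0,1)$ such that, for $u,z$ in the simplex,
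$$r\le r_0,\quad t_d(u)=0,\quad t_j(u)\le t_j(z)\ \ (1\le j<d)\quad\Longrightarrow\quad z\in N(ru).\tag{9}$$

There are $\pi_d$ integer sequences $0\le l_1\le\dots\le l_{d-1}$ with sum $d^2-1$. To each we attach the set
$$B_l=\{ru:0\le r\le r_0,\ t_d(u)=0,\ t_j(u)\le n^{-l_j/d^2}\text{ for }1\le j<d\},$$
where $u$ ranges over the simplex. The box $\prod_j[0,n^{-l_j/d^2}]$ contains the decreasing rearrangement of each of its points. Therefore $V(B_l)\ge cn^{-1+1/d^2}$, and with high probability every $B_l$ contains a data point. Select one from each.

The set $\{t_1\cdots t_d<n^{-1-1/d^2}\}$ has volume $O(n^{-1-1/d^2}\log^{d-1}n)$, so with high probability it contains no data. Since $t_d$ is the smallest coordinate, every data point $z$ of the simplex then satisfies
$$t_1\cdots t_{d-1}\ge n^{-(1+1/d^2)(d-1)/d}.$$
The integers $l_j=\lceil-d^2\log_nt_j(z)\rceil$, $1\le j<d$, are nondecreasing. Their sum is at most $(d^2+1)(d-1)/d+d-1<d^2$. Increase $l_{d-1}$ until the sum is $d^2-1$. By (9), the point selected from $B_l$ dominates $z$. ∎

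*Proof of the lower bound in (i).* Put $\eta_i=(\log n)^{-3^i}$ and $h_i=\eta_i^{-d}/n$. Say that $x$ *serves* $G$ at level $i$ if $\|x\|-\langle v_G,x\rangle\le h_i$. With high probability, the following hold at every level $0\le i<k$.

1. No data point serves three facets. No three vertices of $K^\circ$ are collinear, so by Lemma 3.1 the failure probability is $O(nh_i^2)$.
2. No data point with $\|x\|\le\eta_{i+1}$ serves two facets. Such a point would lie in a slab of width $O(h_i)$, so the failure probability is $O(nh_i\eta_{i+1}^{d-1})=O(\eta_i^{2d-3})$.
3. For each $G$ there are two data points with $\ell_G\le h_i$ at distance at least $(1-\eta_i/2)\operatorname{diam}G$ from each other. Indeed, the part of $K\cap\{\ell_G\le h_i\}$ within $\frac14\eta_i\operatorname{diam}G$ of any vertex of $G$ has volume at least $ch_i\eta_i^{d-1}=c/(n\eta_i)$.

Suppose $S$ is a dominating set with $|S|<k$. For some $i<k$, no $x\in S$ has $\eta_{i+1}<\|x\|\le\eta_i$. Work at this level. Call $x\in S$ *inner* if $\|x\|\le\eta_{i+1}$, and *outer* otherwise.

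By (2), a point that dominates either of the two points in item 3 serves $G$. Every $\zeta\in K$ lies within $C\ell_G(\zeta)$ of $G$, as one sees by writing $\zeta$ as a convex combination of vertices. Since $N(ru)=ru+(1-r)K$, the set $N(ru)\cap\{\ell_G\le h_i\}$ has diameter at most $(1-r)\operatorname{diam}G+Ch_i$. As $h_i=o(\eta_i)$, no outer point dominates both points in item 3 when $n$ is large.

Let each inner point give weight 1, and each outer point weight $1/2$, to every facet it serves. We have just shown that every facet receives weight at least 1. By items 1 and 2, each point gives at most 1 in total. Hence $|S|\ge k$, a contradiction. ∎

*Proof of (ii).* The gauge is differentiable on a dense set. If it had only finitely many gradients, it would be the maximum of finitely many linear functions, and $K$ would be a polytope. So, given $k$, we can choose $u_1,\dots,u_k\in\partial K$ at which the gradients exist and are distinct. These gradients are exposed points of $K^\circ$, so no three are collinear.

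The subdifferential is upper semicontinuous. Hence the $u_i$ have disjoint compact neighborhoods $U_i$ such that subgradients taken in three different $U_i$ always span a triangle of area bounded below.

Put $h=n^{-9/10}$. With high probability each $U_i$ contains a data point of depth at most $h$. By (1), (3) and Lemma 3.1, the probability that three such points from different $U_i$ are all dominated by a fourth data point is $O(n^4h^3h^2)=o(1)$. Nor can one of the three dominate the others, since its region has diameter $O(h)$. Thus $\gamma_n\ge k/2$ with high probability, for every $k$. ∎

## 5 The Limiting Covering Problem

Fix $a,b,H>0$ and a positive semidefinite $m\times m$ matrix $A$. Take two independent Poisson processes:

- *candidates* $(w,s)\in\mathbb R^m\times(0,\infty)$, with intensity $a\,s^m\,dw\,ds$;
- *targets* $(y,h)\in\mathbb R^m\times(0,H]$, with intensity $b\,dy\,dh$.

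A candidate *covers* a target if $\frac12sA[w-y]\le h$. For a bounded Borel set $U\subset\mathbb R^m$, let
$$\psi(U)=\min_S\big(|S|+\text{number of targets over }U\text{ not covered by }S\big),$$
where $S$ ranges over finite sets of candidates over $U$. Define
$$c^H(a,b,A)=\inf_P\frac{E\psi(P)}{V(P)},\qquad c^\infty(a,b,A)=\sup_Hc^H(a,b,A),\qquad c_d=c^\infty(1,1,I),$$
where $P$ ranges over parallelepipeds. Note that $c^H$ is nondecreasing in $H$ and in $A$.

**Lemma 5.1.** *(a) $L^{-m}E\psi([0,L]^m)\to c^H(a,b,A)$ as $L\to\infty$.*

*(b) $0<c_d<\infty$.*

*(c) $c^\infty(a,b,A)=c_d\,(b^d/a)^\beta(\det A)^q$.*

*Proof.* (a) The function $E\psi$ is translation invariant, subadditive on disjoint sets, and satisfies $E\psi(U)\le bHV(U)$. For any $P$, the cube splits into at most $L^m/V(P)$ translates of $P$ and a remainder of volume $O(L^{m-1})$. So the upper limit is at most $E\psi(P)/V(P)$. The matching lower bound holds by definition.

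(b) Let $a=b=1$ and $A=I$. Among candidates over the unit cube, the smallest value $s_*$ of $s$ has finite mean. That candidate covers all targets over the cube with $h\ge ms_*/2$. Hence $c_d\le1+\frac m2Es_*$.

For positivity, take $H=1$ and insert a target over a point $y$. A candidate covering both it and a target over $y'$ satisfies $|w-y|,|w-y'|\le\sqrt{2/s}$. If $|y-y'|>R$, this forces $s\le8/R^2$. The expected number of such pairs, consisting of a candidate and a distant target, is at most
$$C\int_0^{8/R^2}s^m\,s^{-m/2}\,s^{-m/2}\,ds,$$
which is below $1/2$ for a large fixed $R$. Independently, with positive probability no other target has $|y-y'|\le R$. By Mecke's formula, the targets that share no candidate with any other target have positive intensity. Each one over $P$ contributes a separate unit to $\psi(P)$. Hence $c_d\ge c^1(1,1,I)>0$.

(c) Suppose first that $A$ is positive definite. For $r,\tau>0$, the substitution
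$$(w,s)\mapsto(rA^{1/2}w,\tau s),\qquad(y,h)\mapsto(rA^{1/2}y,\tau r^2h)$$
turns $A$ into $I$. It multiplies volumes in $\mathbb R^m$ by $\delta=r^m\sqrt{\det A}$, and it turns the intensity constants into $a/(\delta\tau^d)$ and $b/(\delta\tau r^2)$. Choose $r,\tau$ to make both equal to 1. Solving gives $\delta=(b^d/a)^\beta(\det A)^q$, and we have $c^H(a,b,A)=\delta\,c^{\tau r^2H}(1,1,I)$. Let $H\to\infty$.

For singular $A$, we have $c^\infty(a,b,A)\le c^\infty(a,b,A+\eta I)\to0$ as $\eta\downarrow0$. ∎

To a regular $y\in\Sigma$, with $u=(y,1)/f(y)$, we attach the parameters
$$a=g(0),\qquad b=g(u)f(y)^{-d},\qquad A=A(y).$$
Write $\psi_y$, $c^H(y)$ and $c^\infty(y)$ for the resulting quantities. Since $(d+1)q-d=-d^2\beta$, Lemma 5.1(c) and (7) give
$$\int_\Sigma c^\infty(y)\,dy=\int_{\Sigma_+}c^\infty(y)\,dy=c_d\Lambda.\tag{10}$$

## 6 Growth of the Domination Number

Set
$$\theta=n^{-(d-1)/(d^2+1)},\qquad\varepsilon=n^{-2/(d^2+1)}.$$
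Then
$$n\varepsilon^d\theta^m=1,\qquad n\varepsilon\theta^{m+2}=1,\qquad\theta^{-m}=n^\alpha.\tag{11}$$
So a cone of angular width $\theta$ contains, on average, a bounded number of data points within $\varepsilon$ of the center, and a bounded number of depth at most $\varepsilon\theta^2$. These will become the candidates and the targets.

A *grid of mesh* $\rho$, where $2/\rho$ is an integer, partitions each facet of $\Sigma$ into cubes of side $\rho$. The *sector* $\mathcal C(Q)$ of a cube $Q$ is the part of $K$ in the cone over $Q$. The *leader* of $Q$ is the data point $s(w,1)\in\mathcal C(Q)$ with least $s$, provided that $s\le s_0$. If there is no such point, $Q$ has no leader.

**Lemma 6.1.** *Suppose $\rho/\theta\to\lambda\in(0,\infty)$. Let $R_n$ count the data points not dominated by a leader of their own sector. Then*
$$\limsup_n n^{-\alpha}ER_n\le C\lambda^{1+1/d},$$
*with $C$ independent of $\lambda$. In particular, $E\gamma_n=O(n^\alpha)$.*

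*Proof.* Suppose $X_n\in\mathcal C(Q)$ is counted by $R_n$. Then either $Q$ has no leader among $X_1,\dots,X_{n-1}$, or its leader among these points fails to dominate $X_n$. The first case has probability at most $e^{-cn\rho^m}$. In the second case, the coordinates $(w,s)$ of the leader have density at most $Cns^me^{-cn\rho^ms^d}$. By Lemma 3.2(c) and (4), the part of $\mathcal C(Q)$ that it misses has probability at most $Cs\int_QD(y,w-y)\,dy$.

Lemma 3.2(d), integrated over $e=w-y\in[-\rho,\rho]^m$, gives
$$\sum_Q\int_Q\int_QD(y,w-y)\,dy\,dw\le C\rho^{m+2}.$$
Consequently
$$ER_n\le ne^{-cn\rho^m}+Cn^2\rho^{m+2}\int_0^\infty s^de^{-cn\rho^ms^d}\,ds\le o(1)+Cn\rho^2(n\rho^m)^{-1/d}.$$
The first claim follows from (11). For the second, the $O(\rho^{-m})$ leaders together with the $R_n$ counted points form a dominating set. ∎

Given $H$, call a point *shallow* if its depth is at most $H\varepsilon\theta^2$, and *deep* otherwise. Let $W_n(H)$ be the least number of data points that dominate all deep data points. Write $Q_n(y)$ for the grid cube containing $y$.

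**Lemma 6.2.** $\displaystyle\lim_{H\to\infty}\limsup_{n\to\infty}n^{-\alpha}EW_n(H)=0.$

*Proof.* Fix an integer $J\ge1$. Take a coarse grid of mesh $\rho\sim J\theta$ and refine it to a fine grid of mesh $\rho/J^2$. Call a coarse cube *bad* unless it has a leader whose region contains the whole deep part of its sector. Let $p_n(H)$ be the expected proportion of bad cubes.

Let $y_0$ be regular. By (6), there is $B=B(y_0,J)>0$ such that $D(y,w-y)\le B\theta^2$ for all $y,w$ in the coarse cube $Q_n(y_0)$, once $n$ is large. By Lemma 3.2(c), this cube is not bad if its sector contains a data point with $s\le H\varepsilon/B$. So, by (11),
$$\limsup_nP(Q_n(y_0)\text{ is bad})\le\exp\big(-cJ^m(H/B)^d\big).$$
Integrate over $y_0$. The reverse Fatou lemma and bounded convergence give $\lim_H\limsup_np_n(H)=0$.

Now take all coarse leaders, the fine leaders within bad coarse cubes, and the points counted by $R_n$ for the fine grid. These dominate all deep data points. By Lemma 6.1,
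$$\limsup_nn^{-\alpha}EW_n(H)\le C\Big(J^{-m}+J^m\limsup_np_n(H)+J^{-1-1/d}\Big).$$
Let $H\to\infty$ and then $J\to\infty$. ∎

Next fix $H>0$ and $L\ge1$, and use a grid of mesh $\rho=2/\lceil2/(L\theta)\rceil\sim L\theta$. Let $\varphi_n(Q)$ be the least number of data points of $\mathcal C(Q)$ that dominate its shallow data points. Since every point dominates itself,
$$\varphi_n(Q)=\min_{S\subset\mathcal X_n\cap\mathcal C(Q)}\big(|S|+\text{number of shallow data points of }\mathcal C(Q)\text{ not dominated by }S\big).\tag{12}$$
Let $\chi_n(Q)$ count the shallow data points of $\mathcal C(Q)$ that are dominated by some data point outside $\mathcal C(Q)$.

Both $\varphi_n(Q)$ and $\chi_n(Q)$ are at most the number of shallow data points in $\mathcal C(Q)$. By (4) and (11), this number is binomial with mean at most $CHL^m$. Hence each of their moments is bounded uniformly in $n$ and $Q$.

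**Lemma 6.3.** *(a) For regular $y_0$, we have $\limsup_nE\varphi_n(Q_n(y_0))\le E\psi_{y_0}([0,L]^m)$.*

*(b) For $y_0\in\Sigma_+$, the variable $\varphi_n(Q_n(y_0))$ converges in distribution to $\psi_{y_0}([0,L]^m)$. For two distinct points of $\Sigma_+$ the convergence holds jointly, with independent limits.*

*Proof.* Let $\varphi_n^M$ be the minimum in (12) when $S$ may contain only points with $s\le M\varepsilon$. Let $\psi^M$ be the version of $\psi_{y_0}([0,L]^m)$ that uses only candidates with $s\le M$.

Map $Q=Q_n(y_0)$ onto $[0,L]^m$ by a translation and a dilation, divide $s$ by $\varepsilon$, and divide depths by $\varepsilon\theta^2$. Denote the new coordinates by tildes. For large $n$, the part of the sector with $s\le M\varepsilon$ is disjoint from the shallow part. By (4) and (11), the rescaled density of one observation on these two parts is, uniformly,
$$n^{-1}(a+o(1))\,\tilde s^{\,m}\qquad\text{and}\qquad n^{-1}(b+o(1)),$$
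respectively. The two rescaled configurations therefore converge jointly, in total variation, to the candidates with $\tilde s\le M$ and the targets over $[0,L]^m$. For two distinct points $y_0$ the sectors are eventually disjoint, and the same argument gives independent limits.

For $x$ in the first part and $z$ in the second, the point $y'$ of Lemma 3.2(b) satisfies $|y'-y|=O(\varepsilon\theta)$. Thus (6) and Lemma 3.2(a),(b) give, uniformly,
$$\frac{\Delta(x,z)}{\varepsilon\theta^2}=\tfrac12\tilde s\,A[\tilde w-\tilde y]+o(1).$$
Equality in the limiting covering condition has probability zero. By (1), we can therefore couple the variables so that $P(\varphi_n^M=\psi^M)\to1$. Moreover, $\varphi_n\le\varphi_n^M$, and almost surely $\psi^M=\psi_{y_0}([0,L]^m)$ for all large $M$. Together with the moment bounds, this proves (a).

For (b), it remains to show that $\lim_M\limsup_nP(\varphi_n\ne\varphi_n^M)=0$. Let $\mu>0$ be the least eigenvalue of $A$. Outside an event of probability $O(\delta^m)$, uniformly in $n$, the directions $y$ of the shallow data points in $\mathcal C(Q)$ are at least $\delta\theta$ apart. If $s(w,1)\in\mathcal C(Q)$ then dominates two of them, one of the two has $|w-y|\ge\delta\theta/2$. Lemma 3.2(a) and (6) give
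$$H\varepsilon\theta^2\ge s\,(\mu\delta^2/8-o(1))\,\theta^2.$$
So $s\le16H\varepsilon/(\mu\delta^2)$ for large $n$. A point dominating at most one shallow data point of the sector can be removed from $S$ without increasing the cost in (12). Hence $\varphi_n=\varphi_n^M$ whenever $M\ge16H/(\mu\delta^2)$. Let $\delta\to0$. ∎

**Lemma 6.4.** *For $y_0\in\Sigma_+$ and fixed $H$,*
$$\lim_{L\to\infty}L^{-m}\limsup_nE\chi_n(Q_n(y_0))=0.$$

*Proof.* Put $Q=Q_n(y_0)$ and $R=\sqrt L$, and let $\mu>0$ again be the least eigenvalue of $A(y_0)$. The expected number of shallow data points of $\mathcal C(Q)$ whose direction is within $R\theta$ of $\partial Q$ is at most $CHRL^{m-1}$. Consider any other shallow $z=t(y,1)\in\mathcal C(Q)$. We bound the volume of $\Gamma_1(z)\setminus\mathcal C(Q)$ in two parts.

By (6), for $\xi\in\partial f(y)$,
$$f(w)-f(y)-\langle\xi,w-y\rangle=\tfrac12A[w-y]+o(|w-y_0|^2+\theta^2)$$
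as $w\to y_0$ and $n\to\infty$. If $w\notin Q$, then $|w-y|\ge R\theta\ge\theta$, and hence $|w-y_0|\le(1+CL)|w-y|$. So there is a small $\delta=\delta(y_0,L)>0$ such that, for large $n$, the left side is at least $\frac\mu4|w-y|^2$ whenever $w\notin Q$ and $|w-y_0|\le\delta$. By Lemma 3.2(a), the part of $\Gamma_1(z)$ over these $w$ has volume at most
$$\int_{|w-y|\ge R\theta}\left(\frac{4H\varepsilon\theta^2}{\mu|w-y|^2}\right)^ddw\le C(H/\mu)^dR^{-(d+1)}\varepsilon^d\theta^m.$$

For the remaining directions, let $v_0$ be the gradient of the gauge at $(y_0,1)$. The zero set of $\|x\|-\langle v_0,x\rangle$ is a convex cone. Since $A$ is positive definite, this cone is just the ray through $(y_0,1)$. By compactness, $\|x\|-\langle v_0,x\rangle\ge c'|x|$ outside the cone over $\{|w-y_0|\le\delta\}$, for some $c'=c'(y_0,\delta)>0$. The subgradients at $z$ tend to $v_0$ uniformly as $n\to\infty$. So by (1) and (3), this part of $\Gamma_1(z)$ lies within $O(\varepsilon\theta^2)$ of the origin. Its volume is $O(\varepsilon^d\theta^{2d})=o(1/n)$.

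Since $\varepsilon^d\theta^m=1/n$, a union bound over the other data points yields
$$\limsup_nE\chi_n(Q)\le CHL^m\Big(L^{-1/2}+(H/\mu)^dL^{-(d+1)/2}\Big).\qquad∎$$

*Proof of Theorem 2.3.* For the upper bound, note that
$$\gamma_n\le W_n(H)+\sum_Q\varphi_n(Q)=W_n(H)+\rho^{-m}\int_\Sigma\varphi_n(Q_n(y))\,dy,$$
and that $n^{-\alpha}\rho^{-m}\to L^{-m}$. Lemma 6.3(a) and the reverse Fatou lemma give
$$\limsup_nn^{-\alpha}E\gamma_n\le\limsup_nn^{-\alpha}EW_n(H)+\int_\Sigma L^{-m}E\psi_y([0,L]^m)\,dy.$$
The integrand is at most $CH$. Let $L\to\infty$ and then $H\to\infty$. By Lemmas 5.1(a) and 6.2 and by (10),
$$\limsup_nn^{-\alpha}E\gamma_n\le c_d\Lambda.\tag{13}$$

For the lower bound, let $S$ be a minimum dominating set. By (12), every cube satisfies $|S\cap\mathcal C(Q)|\ge\varphi_n(Q)-\chi_n(Q)$. Multiply by $V(Q\cap\Sigma_+)/\rho^m\le1$ and sum over $Q$:
$$n^{-\alpha}\gamma_n\ge n^{-\alpha}\rho^{-m}\int_{\Sigma_+}\varphi_n(Q_n(y))\,dy-n^{-\alpha}\rho^{-m}\int_{\Sigma_+}\chi_n(Q_n(y))\,dy.\tag{14}$$
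By Lemma 6.3(b) and the moment bounds, the means of the $\varphi_n(Q_n(y))$ converge, and their covariances at distinct points tend to zero. By bounded convergence, the first term on the right of (14) tends in $L^2$ to
$$\int_{\Sigma_+}L^{-m}E\psi_y([0,L]^m)\,dy\ \ge\ \int_{\Sigma_+}c^H(y)\,dy.$$
The upper limit in $n$ of the mean of the second term tends to zero as $L\to\infty$. This follows from Lemma 6.4 and the bound $L^{-m}E\chi_n\le CH$. By Markov's inequality, for all $H,\eta>0$,
$$P\Big(n^{-\alpha}\gamma_n<\int_{\Sigma_+}c^H(y)\,dy-\eta\Big)\to0.$$

As $H\to\infty$, the integral increases to $c_d\Lambda$ by (10). Since $E\gamma_n=O(n^\alpha)$, it follows that $\Lambda<\infty$. It also follows that $E(c_d\Lambda-n^{-\alpha}\gamma_n)_+\to0$. Combining this with (13),
$$E\,|n^{-\alpha}\gamma_n-c_d\Lambda|=n^{-\alpha}E\gamma_n-c_d\Lambda+2E(c_d\Lambda-n^{-\alpha}\gamma_n)_+\to0.\qquad∎$$
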